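# Sparse Deep Learning Selects Pure Noise: Dithering and an Arcsine Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Bayesian deep neural network (DNN) selects the variables that remain connected to its output. We ask whether this rule discards inputs that are independent of everything else, and show that it does not. We consider a smooth, strictly curved function of one out of $p$ independent inputs, with $p$ superpolynomial in the sample size $n$. It is fitted by a ReLU network with $2d$ hidden layers under the mixture Gaussian prior of Sun, Song and Liang, with connection probability $p^{-1-\tau+o(1)}$. For every $\tau>0$, the posterior spends a fraction $1/(1+4d\tau)$ of its connections on distinct noise variables. Their number has order $(n/\log p)^{1/(4d+1)}$, and we find the constant. Their size-biased marginal inclusion probabilities follow a generalized arcsine law that depends only on $\tau$, so no fixed threshold removes them. The cause is dithering: noise inputs let a network randomize its approximation error at almost no cost, and the posterior picks the randomization that best matches the observation errors.

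## 1 Introduction

Sparse DNNs promise accurate prediction together with a short list of the inputs that matter. Sun, Song and Liang (2022), hereafter SSL, gave this promise a Bayesian form. They put a mixture Gaussian prior on every connection and select variables by their marginal posterior inclusion probabilities. They prove selection consistency relative to a sparsest approximating network, the "true DNN", under an identifiability condition on the posterior. They leave open how to define the true DNN so that the selected variables are those of the regression function.

The easiest case would seem to be that of irrelevant inputs that are pure noise. Such inputs cannot help approximation, since freezing them at their best values increases neither the error nor the size of a network. The prior also charges more than $\log p$ for each of them, which exceeds the usual correction for multiplicity. This suggests two questions. (i) Does the posterior exclude pure noise when the regression function is not itself a finite network? (ii) If not, how many noise variables does it use, and what are their inclusion probabilities?

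Existing theory points toward a positive answer to (i). In linear regression, suitable penalties of order $\log p$ per variable give consistent selection (Chen and Chen, 2008; Narisetty and He, 2014). Jiang and Tokdar (2021) proved selection consistency for Gaussian process priors, with independent inputs and a truth of limited smoothness. For neural networks, Dinh and Ho (2020) treated a truth that is exactly an analytic network, and Liu (2021) studied gradient-based importance instead of connectivity. The framework of SSL is used in Sun, Xiong and Liang (2021) and adapted to functional data by Zhu et al. (2026). Its selection consistency is taken as known in Luo (2026).

Negative results have concerned other situations. Helmbold and Long (2012) showed that accurate classifiers must include irrelevant variables when the relevant ones are too weak to be identified. Grünwald and Langford (2007) and Zhu and Srebro (2025) showed that Bayesian or minimum description length classifiers can overfit by searching among random hypotheses under misspecification. In our setting the signal is strong, the error distribution is correctly specified, and the fitted function converges to the truth.

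This paper answers (i) in the negative and answers (ii) exactly to first order. The results concern the exact posterior and assume nothing about it. They show that no definition of the true DNN can give selection consistency in this setting. To our knowledge, they are the first inconsistency results for this selection rule with independent inputs and a fixed smooth target.

Several ingredients are borrowed. The sawtooth approximation of the square is due to Yarotsky (2017). The order of the number of linear pieces of a sparse network is due to Gribonval et al. (2022), although we need its leading constant. The optimal placement of knots is classical (McClure, 1975). Dithering comes from quantization theory (Roberts, 1962). The competition among noise variables resembles the random energy model of Derrida (1981), and our moment recursion uses the integration by parts of Ghirlanda and Guerra (1998).

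Section 2 states the results, Section 3 describes the mechanism, and Section 4 discusses their scope. The proofs are in the supplementary material.

## 2 Selection of Noise Variables: Theory

### 2.1 Bayesian Sparse DNNs with a Mixture Gaussian Prior

Let $D_n=(x^{(i)},y^{(i)})_{i\le n}$ be i.i.d. observations with $x^{(i)}\in\mathbb R^p$, and put $\ell=\log p$. Let $\mu(\beta,x)$ be a layered ReLU network with a linear output. The vector $\beta$ collects its $K_n$ weights and biases, all of which are called connections. Under the prior $\pi$, independently over connections,
$$
\gamma_i\sim\mathrm{Bernoulli}(\lambda_n),\qquad \beta_i\mid\gamma_i\sim\gamma_iN(0,\sigma_{1,n}^2)+(1-\gamma_i)N(0,\sigma_{0,n}^2).
$$
The likelihood is that of $y\mid x\sim N(\mu(\beta,x),1)$. We make the following assumptions.

- **A.1** The input is uniform on $[-1,1]^p$, and $y=g(x_1)+\varepsilon$ with independent $\varepsilon\sim N(0,1)$. The function $g\in C^\infty[-1,1]$ is fixed, and $g''$ has no zero.
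- **A.2** There are $2d$ hidden layers, with $d\ge1$ fixed and widths between $n^{1/5}$ and $n^{C_1}$. Moreover, $\ell/\log n\to\infty$ and $\ell\le n^{1-c_1}$ for some $c_1>0$.
- **A.3** For a constant $\tau>0$ and $H=2d+1$,
$$
\log(1/\lambda_n)=(1+\tau+o(1))\ell,\qquad 1\lesssim\sigma_{1,n}\lesssim n^{C_1},\qquad 0\le\sigma_{0,n}\lesssim\frac1{\sqrt n\,K_n(n^{3/2}\sigma_{1,n})^{H}}.
$$

Assumption A.3 covers the choice $\lambda_n=1/\{K_n(n^H\overline Lp)^\tau\}$ of SSL, where $\overline L$ is the largest width. It also covers the spike-and-slab prior $\sigma_{0,n}=0$.

As in SSL, a variable is *effective* in $\gamma$ if a path of active connections joins it to the output. This property is unaffected by permuting or rescaling hidden units. Let $T(\gamma)\subset\{2,\dots,p\}$ be the set of effective noise variables, and let
$$
q_j=\pi(x_j\text{ is effective}\mid D_n).
$$
An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$.

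### 2.2 The Posterior Network Structure

Define
$$
t=\frac1{1+\tau},\qquad C_g=\frac1{1440}\Big(\int_{-1}^1|g''|^{2/5}\Big)^5,
$$
$$
N_n=\Big\{2d\,t(1-t)\,d^{4d}C_g\,\frac n\ell\Big\}^{1/(4d+1)},\qquad k_n=\frac{N_n}{4d\tau},\qquad R_n=C_g\Big(\frac{N_n}d\Big)^{-4d}.
$$

**Theorem 2.1.** *Suppose A.1–A.3 hold, and let $\delta>0$. There is $c>0$ such that, w.o.p., the posterior gives mass at least $1-e^{-cnR_n}$ to networks in which $x_1$ is effective and the three ratios*
$$
\frac{|T(\gamma)|}{k_n},\qquad\frac{|\gamma|}{N_n+k_n},\qquad\frac1{nR_n}\sum_{i=1}^n\{\mu(\beta,x^{(i)})-g(x_1^{(i)})\}^2
$$
*lie in $[1-\delta,1+\delta]$. The assertions about $\gamma$ also hold, w.o.p., for every maximizer of $\pi(\gamma\mid D_n)$.*

Thus the noise variables take a fraction $k_n/(N_n+k_n)=1/(1+4d\tau)$ of all connections, whatever $g$ is.

**Remark 2.1.** The noise variables carry essentially all of the error. Let $\tilde e$ be the error of a posterior network after its inactive connections are removed, clipped at $\pm R_n^{3/8}$. Section S2.1 shows that $E_x\tilde e^2=(1+o(1))R_n$, whereas $E_x\{E_x(\tilde e\mid x_1)^2\}=o(R_n)$.

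**Remark 2.2.** The same prior does exclude noise for $g(x_1)=\max(x_1,0)$. A single path represents this function. Hence, with probability tending to one, the marginal likelihood divided by the true likelihood is at least $\lambda_n^Hn^{-O(1)}$. The prior probability that $x_1$ and some noise variable are both effective is at most $n^{O(1)}\lambda_n^H\cdot p\lambda_n$. Likelihood ratios have mean one, so Markov's inequality shows that the posterior probability of this event tends to zero.

**Remark 2.3.** We do not use the contraction theorem of SSL. Its rate charges $\log p$ once per input, whereas the prior charges it once per connection. The factor $\lambda_n$ is left out when the first condition of their Theorem S1 is verified. Evaluated at one-input approximants, their formula gives the squared rate $(\log n/n)^{4d/(4d+1)}+\ell/n$, which is $o(R_n)$ under A.2.

### 2.3 Marginal Posterior Inclusion Probabilities

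Theorem 2.1 leaves open the possibility that different posterior draws use different noise variables. In that case every false $q_j$ could be small, and thresholding would succeed. The next theorem rules this out.

**Theorem 2.2.** *Suppose A.1–A.3 hold. For every continuous $h:[0,1]\to\mathbb R$,*
$$
\frac1{k_n}E\sum_{j=2}^pq_jh(q_j)\longrightarrow\frac{\sin\pi t}{\pi}\int_0^1h(q)\,q^{-t}(1-q)^{t-1}\,dq .
$$
*Consequently, for every threshold $\hat q\in(0,1)$,*
$$
E\,\#\{j\ge2:q_j>\hat q\}\sim k_n\,\frac{\sin\pi t}{\pi t}\Big(\frac{1-\hat q}{\hat q}\Big)^{t}.
$$

The limit is the generalized arcsine law $\mathrm{Beta}(1-t,t)$. It depends on neither the target nor the depth.

**Corollary 2.1.** *For each $\hat q\in(0,1)$ there is $c>0$ such that, for all large $n$, thresholding at $\hat q$ selects at least $ck_n$ noise variables with probability at least $c$. Moreover, there are no sets $S_n$ for which $\max_j|q_j-1\{j\in S_n\}|\to0$ in probability.*

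As an example, take $g(x_1)=x_1^2$, two hidden layers and $\tau=1$. Then $N_n=\{2n/(45\log p)\}^{1/5}$ and $k_n=N_n/4$, so one connection in five comes from a noise variable. The rule $q_j>1/2$ selects $(2/\pi+o(1))k_n$ noise variables on average.

## 3 Selection of Noise Variables: Mechanism

Two facts about sparse networks drive the theorems. The first bounds the accuracy that a given number of connections can achieve.

**Lemma 3.1.** *Let $N\to\infty$ and $bN^{2d}\to\infty$. Uniformly over one-input ReLU networks $f$ with $2d$ hidden layers, at most $N$ nonzero weights and arbitrary biases,*
$$
\frac12\int_{-1}^1\min\{(f-g)^2,b^2\}\ge(1-o(1))\,C_g(N/d)^{-4d}.
$$

The second says that this accuracy can be attained while noise variables shift the knots. Let $B$ be the $1$-periodic function with $B(u)=u(1-u)-1/6$ on $[0,1]$. Then $\int_0^1B=0$ and $\int_0^1B^2=1/180$.

**Lemma 3.2.** *Let $k=\lceil k_n\rceil$. For each $k$-element set $T\subset\{2,\dots,p\}$, put $s_T=\sum_{j\in T}x_j$. There is a network $F_T$ with $k+(1+o(1))N_n$ connections and uniformly bounded parameters such that*
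$$
F_T(x)-g(x_1)=a(x_1)\,B\big(\vartheta(x_1)+\omega(x_1)s_T\big)+o(\sqrt{R_n}),
$$
*uniformly in $T$ and in $x$ with $|s_T|\le\sqrt k\log n$. The functions $a,\vartheta,\omega$ do not depend on $T$, and*
$$
\omega\ge\log n,\qquad\sup|a|=O(\sqrt{R_n}),\qquad E_xa^2/180=(1+o(1))R_n .
$$

Different sets $T$ therefore give equally accurate networks with nearly orthogonal errors. The following calculation is a guide to the proof. Suppose a network has $k$ noise connections, $N$ other connections and total squared error $V$ on the sample. The best of the roughly $p^k$ choices of $T$ gains $\sqrt{2k\ell V}$ in log-likelihood by correlating with the observation errors. Its negative log-posterior is about
$$
V/2-\sqrt{2k\ell V}+(1+\tau)(N+k)\ell,\qquad\text{with } V\ge nC_g(N/d)^{-4d}.
$$
The gain grows like $\sqrt k$ and the penalty like $k$, so no fixed $\tau$ makes $k=0$ optimal. The minimum is at $(N,k,V)=(N_n,k_n,nR_n)$.

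## 4 Discussion

A penalty proportional to $\log p$ pays for the search over variables when each variable adds one regressor. In a deep network, a variable can instead randomize the whole approximation error. That error has total squared size $nR_n\gg\log p$, so the search is worth far more than the penalty. Connectivity to the output is then not evidence of relevance, even when the inclusion probability is close to one.

Our analysis has limits. It covers an even number of hidden layers and one relevant variable, the case in which we know the sharp approximation constant. It is asymptotic and concerns the exact posterior, so it does not describe the output of stochastic gradient descent or contradict the simulations of SSL. For the thresholded model we obtain the exact expected number of false selections and a failure probability bounded away from zero. We do not know whether that probability tends to one.

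## Supplementary Material

Section S1 proves Theorem 2.1, Section S2 treats the inclusion probabilities, and Section S3 proves the two lemmas of Section 3.

## S1 Proofs on the Posterior Network Structure

### S1.1 Notation and Uniform Bounds

Write $\theta=(\beta,\gamma)$, $V=nR_n$ and $F_*=(1-t)(2d+\frac12)$. The definitions and A.2 give
$$
N_n\ell/t=2d(1-t)V,\qquad k_n\ell=t^2V/2,\qquad N_n\log n=o(V).\tag{S1}
$$
Each of $N_n$, $V$ and $1/R_n$ exceeds a positive power of $n$. A statement "$X_n=o(1)$ w.o.p." means that $|X_n|\le\delta$ w.o.p. for every $\delta>0$.

We identify a function of $x$ with its vector of values at the design points. Thus $v\cdot v'$ and $|v|$ are Euclidean, while $E_x$ integrates over a new input. Let $\varepsilon\in\mathbb R^n$ be the vector of observation errors, and put
$$
e_\theta=\mu(\beta,\cdot)-g,\qquad\Lambda_\theta=\exp(\varepsilon\cdot e_\theta-|e_\theta|^2/2),\qquad\mathcal W(A)=\int_A\Lambda_\theta\,d\pi .
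$$
The posterior is $\mathcal W$ normalized, and $E_\varepsilon\Lambda_\theta=1$.

If $\|\beta\|_1,\|\beta'\|_1\le A$, the outputs of layer $h$ are bounded by $(1+A)^h$. Changing one layer at a time gives
$$
\sup_x|\mu(\beta,x)-\mu(\beta',x)|\le(1+A)^{H-1}\|\beta-\beta'\|_1.\tag{S2}
$$

Let $\circ$ denote the entrywise product, and define
$$
\mathcal S=\{\theta:\ |\gamma|\le C_0N_n,\ \ \|\beta\circ\gamma\|_1\le n\sigma_{1,n},\ \ \|\beta-\beta\circ\gamma\|_1\le2K_n\sigma_{0,n}\}.
$$
Since $Ee^{|Z|}<3$ for a standard normal $Z$,
$$
\pi(\mathcal S^c)\le(K_n\lambda_n)^{C_0N_n}+3^{C_0N_n}e^{-n}+(3/e^2)^{K_n}.
$$
Here $K_n\lambda_n=p^{-\tau+o(1)}$. Taking $C_0$ large and applying Markov's inequality, we get
$$
\mathcal W(\mathcal S^c)\le e^{-(F_*+1)V}\quad\text{w.o.p.}\tag{S3}
$$

For $\theta\in\mathcal S$, let $f_\theta=\mu(\beta\circ\gamma,\cdot)$. By (S2) and A.3, $\sup_x|\mu(\beta,x)-f_\theta(x)|=O(n^{-3})$. Put $b=R_n^{3/8}$, and let $\tilde e_\theta$ be $f_\theta-g$ clipped to $[-b,b]$.

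For $U\subset\{2,\dots,p\}$, let $P_U=E_x(\,\cdot\mid x_1,x_U)$. For $W\subset\{2,\dots,p\}$ with $|W|\le2C_0N_n$, define
$$
\mathcal V(W)=\Big\{\sum_{i=1}^3\alpha_iP_{U_i}\tilde e_{\theta_i}:\ |\alpha_i|\le1,\ U_i\subset W,\ \theta_i\in\mathcal S\Big\}.
$$

**Lemma S1.** *For every $\delta>0$, the following hold w.o.p., simultaneously for all such $W$ and $W'$.*

*(a) $|v\cdot v'-nE_xvv'|\le\delta V$ for all $v\in\mathcal V(W)$ and $v'\in\mathcal V(W')$.*

*(b) $\varepsilon\cdot v\le|v|(\sqrt{2|W|\ell}+\delta\sqrt V)+1$ for all $v\in\mathcal V(W)$. The same bound holds for $v=f_\theta-g$ and $v=f_\theta-g-\tilde e_\theta$ whenever $\theta\in\mathcal S$ and $T(\gamma)\subset W$.*

*Proof.* Fix $W$. The names of the variables integrated out by $P_U$ do not affect $P_U\tilde e_\theta$, so we may draw them from a fixed list of $O(N_n)$ dummy names. Each active connection then has $n^{O(1)}$ possible positions. Clipping and $P_U$ are contractions in the supremum norm. By (S2), all functions in (b) for this $W$ have a deterministic $n^{-3}$-net of size $n^{O(N_n)}=e^{o(V)}$.

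There are at most $p^w$ sets $W$ of size $w$, so the union of the nets has size $e^{O(V)}$. For one pair in (a), Hoeffding's inequality bounds the failure probability by
$$
2\exp\{-c\delta^2V^2/(nb^4)\}=2\exp\{-c\delta^2VR_n^{-1/2}\}.
$$
For one function in (b), conditionally on the design, the failure probability is at most $\exp(-|W|\ell-\delta^2V/2)$. Union bounds prove both claims on the nets. The discretization errors tend to zero on the event $|\varepsilon|\le2\sqrt n$. ∎

### S1.2 A Lower Bound on the Evidence

**Lemma S2.** *W.o.p., some structure $\gamma^\circ$ satisfies $\mathcal W(\gamma=\gamma^\circ)\ge e^{-(F_*+o(1))V}$.*

*Proof.* In the notation of Lemma 3.2, let $h_T=aB(\vartheta+\omega s_T)$. The average of a bounded $1$-periodic function over an interval of length $2\omega$ differs from its mean by $O(1/\omega)$. Integrating first over one variable in $T$, or in $T\setminus T'$, therefore gives
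$$
E_xh_T^2=(1+o(1))R_n,\qquad E_xh_Th_{T'}=o(R_n)\quad(T\ne T').
$$
We have $\sup|h_T|=O(\sqrt{R_n})$, and there are only $e^{O(V)}=e^{o(n)}$ pairs. By Hoeffding's inequality, w.o.p. and uniformly, $|h_T|^2=(1+o(1))V$ and $h_T\cdot h_{T'}=o(V)$.

Call $T$ good if $|s_T|\le\sqrt k\log n$ at every design point. A given $T$ fails to be good with probability at most $2ne^{-(\log n)^2/2}$. Hence w.o.p. at least half of the sets are good, and their number $M$ satisfies $\log M=(1+o(1))k_n\ell$.

For good sets, the vectors $F_T-g$ have squared norms $(1+o(1))V$ and squared mutual distances $(2+o(1))V$. Condition on the design. The Sudakov–Fernique inequality compares their inner products with $\varepsilon$ to $M$ independent $N(0,(1-o(1))V)$ variables, and gives
$$
E_\varepsilon\max_{T\text{ good}}\varepsilon\cdot(F_T-g)\ge(1-o(1))\sqrt{2V\log M}=(t-o(1))V .
$$
By Gaussian concentration, the maximum falls $\delta V$ below its mean with probability at most $e^{-c\delta^2V}$. So w.o.p. some $F_T$ has log-likelihood ratio at least $(t-\frac12-o(1))V$. Let $\gamma^\circ$ be its structure.

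Move each active parameter by at most $n^{-C}$, with $C$ large, and allow the inactive parameters to have $\ell_1$ norm at most $2K_n\sigma_{0,n}$. By (S2), this changes the log-likelihood by $o(1)$. These parameters have prior mass at least
$$
\tfrac12(1-\lambda_n)^{K_n}\lambda_n^{|\gamma^\circ|}n^{-O(N_n)}=\exp\{-(N_n+k_n)\ell/t-o(V)\}.
$$
Finally, (S1) gives $(N_n+k_n)\ell/t-(t-\frac12)V=F_*V$. ∎

### S1.3 Proof of Theorem 2.1

For $\theta\in\mathcal S$, let $k$ be the number of noise variables with an active connection, whether effective or not. Put $N=|\gamma|-k$. Dropping the subscript $\theta$, define
$$
\Phi=N\ell/t+\tau k\ell+\tfrac12\big(|e|-\varepsilon\cdot e/|e|\big)_+^2,
$$
with the last term equal to zero if $e=0$.

*Step 1: large values of $\Phi$ have small mass.* Weighting by $\Lambda_\theta$ turns $\varepsilon$ into an $N(e,I)$ vector, so $|e|-\varepsilon\cdot e/|e|$ becomes standard normal. Therefore
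$$
E_\varepsilon\,\Lambda_\theta e^{(1-1/n)\Phi}\le\sqrt n\,e^{N\ell/t+\tau k\ell}.
$$
The structures with given $(N,k)$ have prior mass at most
$$
p^kn^{O(N_n)}\lambda_n^{N+k}=e^{-N\ell/t-\tau k\ell+o(V)}.
$$
Summing over $(N,k)$ gives $E\int_{\mathcal S}\Lambda_\theta e^{(1-1/n)\Phi}d\pi\le e^{o(V)}$. By Markov's inequality, for each $\eta>0$,
$$
\mathcal W\big(\mathcal S\cap\{\Phi>(F_*+2\eta)V\}\big)\le e^{-(F_*+\eta)V}\quad\text{w.o.p.}\tag{S4}
$$

*Step 2: two constraints.* Put
$$
\nu=N/N_n,\qquad\kappa=k/k_n,\qquad\chi=|e|/\sqrt V,\qquad\varsigma=\frac{\varepsilon\cdot e}{t|e|\sqrt V}.
$$
Freezing the noise inputs leaves a one-input network with at most $N$ nonzero weights. Also $bN_n^{2d}\asymp R_n^{-1/8}\to\infty$. Lemma 3.1 and Lemma S1(a) thus give, for each fixed $\nu_0>0$, w.o.p. and uniformly on $\mathcal S$,
$$
\chi^2\ge\frac{|\tilde e|^2}V-o(1)\ge\frac{E_x\tilde e^2}{R_n}-o(1)\ge\max(\nu,\nu_0)^{-4d}-o(1).\tag{S5}
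$$
In particular, $\chi$ is bounded away from zero. Lemma S1(b), with $W=T(\gamma)$, then gives
$$
\varsigma\le\sqrt{|T(\gamma)|/k_n}+o(1)\le\sqrt\kappa+o(1).\tag{S6}
$$

*Step 3: minimization.* By (S1),
$$
\Phi/V=2d(1-t)\nu+\tfrac12t(1-t)\kappa+\tfrac12(\chi-t\varsigma)_+^2 .
$$
Consider the limiting constraints $\chi\ge\nu^{-2d}$ and $\varsigma\le\sqrt\kappa$. We have the identity
$$
t(1-t)\kappa+(\chi-t\sqrt\kappa)^2=(1-t)\chi^2+t(\sqrt\kappa-\chi)^2 .
$$
If $t\sqrt\kappa>\chi$, then $t(1-t)\kappa$ alone exceeds $(1-t)\chi^2$. In both cases,
$$
\Phi/V\ge(1-t)(2d\nu+\chi^2/2)\ge(1-t)(2d\nu+\nu^{-4d}/2)\ge F_* .
$$
Equality holds throughout only at $\nu=\kappa=\chi=\varsigma=1$.

Under (S5) and (S6), a bound on $\Phi/V$ keeps all four variables bounded and keeps $\nu$ away from zero. By compactness, for every $\delta>0$ there is $\eta>0$ such that, for large $n$, $\Phi\le(F_*+2\eta)V$ forces all four variables to be within $\delta$ of one. By (S6), $|T(\gamma)|/k_n$ is then also close to one. If $x_1$ were not effective, the last bound in (S5) would hold with $\nu$ replaced by $0$, which contradicts the bound on $\chi$.

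By (S3) and (S4), the networks that violate the theorem have $\mathcal W$-mass at most $2e^{-(F_*+\eta)V}$ for some $\eta>0$. This is exponentially smaller than the mass of the single structure in Lemma S2, which proves both assertions. ∎

## S2 Proofs on Inclusion Probabilities

### S2.1 Overlaps of Posterior Draws

Probabilities now refer to the data together with finitely many conditionally independent posterior draws $\theta_1,\theta_2,\dots$. Write $T_l$, $e_l$ and $\tilde e_l$ for the corresponding objects. All $o(1)$ statements in this subsection hold w.o.p. Put
$$
(v,v')=\frac{E_xvv'}{R_n},\qquad\|v\|^2=(v,v),\qquad S(v)=\frac{\varepsilon\cdot v}{tV},\qquad\kappa(W)=\frac{|W|}{k_n},
$$
and define
$$
D(v,W)=\|v\|^2+\kappa(W)-2S(v).
$$
For $v\in\mathcal V(W)$ of bounded norm, Lemma S1 gives $S(v)\le\|v\|\sqrt{\kappa(W)}+o(1)$. Hence
$$
D(v,W)\ge\big(\|v\|-\sqrt{\kappa(W)}\big)^2-o(1).\tag{S7}
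$$
Call $(v,W)$ *tight* if $D(v,W)=o(1)$. By (S7), a tight pair satisfies
$$
\|v\|^2=\kappa(W)+o(1),\qquad S(v)=\kappa(W)+o(1).\tag{S8}
$$

*Posterior draws are tight.* Section S1.3 and (S5) show that $\|\tilde e_l\|^2$, $|\tilde e_l|^2/V$, $|e_l|^2/V$, $\kappa(T_l)$ and $S(e_l)$ all equal $1+o(1)$. A number $u$ and its clipped value $\tilde u$ satisfy $(u-\tilde u)^2\le u^2-\tilde u^2$. Therefore
$$
|e_l-\tilde e_l|^2=o(V).\tag{S9}
$$
Lemma S1(b), applied to $f_{\theta_l}-g-\tilde e_l$, now gives $S(\tilde e_l)\ge1-o(1)$. Together with (S7), this shows that $(\tilde e_l,T_l)$ is tight.

**Lemma S3.** *Fix $r$, and let $U_r=T_1\cap\dots\cap T_r$. For every $l\le r$, the pair $(P_{U_r}\tilde e_l,U_r)$ is tight and $\|P_{U_r}\tilde e_l-P_{U_r}\tilde e_1\|=o(1)$.*

*Proof.* Suppose $(v,U)$ is tight, where $v=P_U\tilde e_l$ and $U\subset T_l$. Take another draw $(v',U')=(\tilde e_{l'},T_{l'})$, and put $w=P_{U\cap U'}v$.

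Independence of the inputs gives $P_{U'}v=w$, so $v-w$ is orthogonal to both $v'$ and $w$. The functional $S$ is linear, and $\kappa(U\cup U')+\kappa(U\cap U')=\kappa(U)+\kappa(U')$. It follows that
$$
D(v+v'-w,\,U\cup U')+D(w,\,U\cap U')=D(v,U)+D(v',U')=o(1).
$$
By (S7), both terms on the left are at least $-o(1)$. Hence $(w,U\cap U')$ is tight, and induction proves the first claim.

For the second claim, let $w=P_{U_r}\tilde e_l$ and $w'=P_{U_r}\tilde e_1$. Then
$$
-o(1)\le D\Big(\frac{w+w'}2,U_r\Big)=\frac{D(w,U_r)+D(w',U_r)}2-\frac{\|w-w'\|^2}4 .
$$
Both pairs are tight, so $\|w-w'\|=o(1)$. ∎

To obtain Remark 2.1, put $w=P_\emptyset\tilde e_1$ and apply (S7) to the left side of
$$
D(\tilde e_1-w/2,\,T_1)+D(w/2,\,\emptyset)=D(\tilde e_1,T_1)-\|w\|^2/2 .
$$

### S2.2 Proof of Theorem 2.2

We first record moment bounds that control the exceptional events. Write $\langle\cdot\rangle$ for posterior expectation, and let $\Gamma=\frac12\int|y-\mu(\beta,\cdot)|^2d\pi$.

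Under the prior, the parameters are independent and centered, with variance at most $1/K_n$ for large $n$. Induction over the layers gives $\int\mu(\beta,x)^2d\pi\le1$, so $\Gamma\le|y|^2+n$. The likelihood is a decreasing function of $|y-\mu|^2$, so $\langle|y-\mu|^2\rangle\le2\Gamma$. By Jensen's inequality, the posterior density with respect to the prior is at most $e^\Gamma$. Since $\int e^{|\gamma|}d\pi\le2$, we get $\langle e^{|\gamma|}\rangle\le2e^\Gamma$. Consequently,
$$
E|e_l|^2=O(n),\qquad E|T_l|^2=O(n^2).\tag{S10}
$$

Fix $r\ge1$. Let $v=P_{U_r}\tilde e_1$ if $\theta_1,\dots,\theta_r\in\mathcal S$, and let $v=0$ otherwise. Given the design and the draws, $v$ is bounded and does not depend on $\varepsilon$. Since $\nabla_\varepsilon\log\Lambda_\theta=e_\theta$, Gaussian integration by parts gives
$$
E\,\varepsilon\cdot v=E\Big[\sum_{l=1}^rv\cdot e_l-r\,v\cdot e_{r+1}\Big].\tag{S11}
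$$

By Lemma S1(a) and (S9), $v\cdot e_l/V=(v,\tilde e_l)+o(1)$ w.o.p. Lemma S3 and (S8) evaluate every term:
$$
\begin{aligned}
\varepsilon\cdot v/V&=t\kappa(U_r)+o(1),\\
(v,\tilde e_l)&=(P_{U_r}\tilde e_1,P_{U_r}\tilde e_l)=\kappa(U_r)+o(1)\qquad(l\le r),\\
(v,\tilde e_{r+1})&=(P_{U_{r+1}}\tilde e_1,P_{U_{r+1}}\tilde e_{r+1})=\kappa(U_{r+1})+o(1).
\end{aligned}
$$
By (S10) and the Cauchy–Schwarz inequality, the exceptional events contribute $o(1)$ to all of these expectations.

Put $M_r=E\kappa(U_r)=k_n^{-1}E\sum_{j\ge2}q_j^r$. Then $M_1\to1$, and (S11) becomes $tM_r=rM_r-rM_{r+1}+o(1)$. Hence
$$
M_{r+1}\longrightarrow\prod_{i=1}^r\Big(1-\frac ti\Big).
$$
This is the $r$th moment of $\mathrm{Beta}(1-t,t)$. Convergence of moments on $[0,1]$ proves the first assertion.

The limit law has no atoms, so we may also take $h(q)=q^{-1}1\{q>\hat q\}$. The second assertion follows from
$$
\int_{\hat q}^1q^{-1-t}(1-q)^{t-1}dq=\frac1t\Big(\frac{1-\hat q}{\hat q}\Big)^t.\qquad∎
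$$

### S2.3 Proof of Corollary 2.1

Let $X_n$ count the $j\ge2$ with $q_j$ in a fixed nonempty open interval $(u,u')\subset(0,1)$. By Theorem 2.2, $EX_n/k_n$ has a positive limit. Also $X_n\le u^{-1}\sum_{j\ge2}q_j$, and $k_n^{-1}\sum_{j\ge2}q_j\to1$ in $L^1$ by Theorem 2.1 and (S10).

Thus $X_n/k_n$ is uniformly integrable, and $P(X_n\ge ck_n)\ge c$ for some $c>0$ and all large $n$. The intervals $(\hat q,1)$ and $(1/4,3/4)$ give the two claims. ∎

## S3 Mathematical Facts on Sparse DNNs

Replacing $g$ by $-g$ if necessary, assume $g''>0$. Put $I=\int_{-1}^1(g'')^{2/5}$.

### S3.1 Proof of Lemma 3.1

*Step 1: $f$ has at most $(N/d)^d+O(N^{d-1/3})$ linear pieces.* View the nonzero weights as edges. Remove the hidden units that lie on no path from input to output, absorbing constants into the biases. At most $N$ hidden units remain. Write $u<v$ if there is a directed path from $u$ to $v$. A *chain* is a totally ordered set of hidden units, possibly empty.

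Let $z(v)$ be the number of breakpoints created by the ReLU at $v$. The pre-activation of $v$ has at most $1+\sum_{u<v}z(u)$ pieces, and each piece creates at most one breakpoint. By induction, $z(v)$ is at most the number of chains with top element $v$. So the number of pieces of $f$ is at most the number of chains.

Group the layers into the $d$ blocks $\{2i-1,2i\}$. The part of a chain in a block is empty, a single unit or an edge, which gives $O(N)$ possibilities. The *outer neighbors* of a unit are its neighbors outside its own block. A *hub* is the input, the output, or a unit of degree greater than $N^{1/3}$. There are $O(N^{2/3})$ hubs.

Three kinds of chains are negligible.

1. Chains with an empty part number $O(N^{d-1})$.
2. Chains in which some part is a single hub number $O(N^{d-1/3})$.
3. Suppose no part is empty and some part is a single non-hub whose outer neighbors are all non-hubs. The part in the adjacent block on that side then has at most $N^{1/3}+2N^{2/3}$ possibilities. These chains also number $O(N^{d-1/3})$.

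In every remaining chain, each part is either an edge within its block or a single non-hub joined by an outer edge to a hub. Assign such an edge to each possible part. Distinct parts receive distinct edges, even across blocks. If block $i$ has $n_i$ possible parts, then $\sum_in_i\le N$, and so $\prod_in_i\le(N/d)^d$.

*Step 2: approximation with $P$ pieces.* Let $P=(1+o(1))(N/d)^d$ be the bound from Step 1, and fix $\eta>0$. Add $\lceil\eta P\rceil$ equally spaced breakpoints, so that every interval has length $\Delta\le2/(\eta P)$. On an interval $[\xi,\xi+\Delta]$,
$$
(f-g)(\xi+\Delta w)=\tfrac12g''(\xi)\Delta^2\{A(w)-w^2+O(\Delta)\},\qquad0\le w\le1,
$$
where $A$ is affine. The clipping level for the expression in braces is at least a constant times $b\eta^2P^2$, which tends to infinity.

If no clipping occurs, the squared integral of that expression is at least $1/180-o(1)$, because $1/180$ is the squared $L^2[0,1]$ distance from $w^2$ to the affine functions. If clipping occurs, then $|A|$ is large on an interval of length $1/4$, and the same bound holds for the clipped expression.

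The interval thus contributes at least
$$
(1-o(1))\frac{g''(\xi)^2\Delta^5}{720}=\frac{1-o(1)}{720}\Big(\int_\xi^{\xi+\Delta}(g'')^{2/5}\Big)^5
$$
to $\int\min\{(f-g)^2,b^2\}$. By convexity, the sum over the intervals is at least $(1-o(1))I^5/\{720(1+\eta)^4P^4\}$. Divide by two and let $\eta\to0$. ∎

### S3.2 Proof of Lemma 3.2

Put $\rho=N_n/d$, and for $1\le i\le d$ let
$$
m_{2i-1}=\lceil\rho^{1/(i+2)}\rceil,\qquad m_{2i}=\lceil\rho^{1-1/(i+2)}\rceil .
$$
Write $J=m_1$, $m=m_{2d}$ and $P=\prod_hm_h$. Every $m_h$ tends to infinity, and
$$
P\sim\rho^d,\qquad\sum_hm_hm_{h+1}\sim N_n,\qquad\sum_hm_h=o(N_n),\qquad m\ge\rho^{2/3}.\tag{S12}
$$

Choose nodes $-1=\xi_0<\dots<\xi_J=1$ so that $(g'')^{2/5}$ has integral $I/J$ over every cell. The first layer contains the units $(x_1-\xi_i)_+$ for $i<J$. Every continuous piecewise linear function on this grid is an affine combination of them.

*Step 1: a module for $c\,\varphi(v/c)$.* Let $\varphi(u)=u(1-u)$. Let $\varphi_M$ be its linear interpolant on the grid $j/M$, and let $S_M$ be the sawtooth with $M$ pieces, each mapping onto $[0,1]$, and $S_M(0)=0$. Then
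$$
\varphi(u)=\varphi_M(u)+M^{-2}\varphi(S_M(u)),\qquad0\le u\le1 .
$$
For $0\le v\le c$, it follows that
$$
c\,\varphi(v/c)=c\,\varphi_M(v/c)+c'\varphi(v'/c'),\qquad(v',c')=M^{-2}\big(cS_M(v/c),\,c\big),
$$
where all terms are zero if $c=0$. The quantities $c\,\varphi_M(v/c)$, $v'$ and $c'$ are linear combinations, with bounded coefficients, of the units $c_+$ and $(v-jc/M)_+$ for $0\le j<M$.

Let $v$ and $c$ be piecewise linear on the grid. Apply this step in layers $2,\dots,2d$ with $M=m_2,\dots,m_{2d}$, carrying the nonnegative partial sum in one extra unit per layer. The resulting module computes $c\,\varphi(v/c)$ with error at most $c/(m_2\cdots m_{2d})^2$.

*Step 2: reduction of $g$ to one main module.* At every node set $c=I^2(g'')^{1/5}/(2J^2)$. Set $v=0$ at even nodes and $v=c$ at odd nodes, and interpolate linearly.

Consider a cell with even endpoint $\xi$ and odd endpoint $\xi'$, and write $x_1=\xi+w(\xi'-\xi)$. With $A=c(\xi)$ and $A'=c(\xi')$,
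$$
c\,\varphi(v/c)=\frac{A'\varphi(w)}{1+(A'/A-1)w}.\tag{S13}
$$
Let $g_J$ be the linear interpolant of $g$ on the grid. In terms of a divided difference,
$$
g=g_J-\varphi(w)G(w),\qquad G(w)=(\xi'-\xi)^2g[\xi,\xi',x_1].
$$
Here $G=A'+O(J^{-3})$, $G^{(j)}=O(J^{-2-j})$ for $j\ge1$, and $A'/A-1=O(1/J)$. Therefore
$$
g=g_J-c\,\varphi(v/c)+\varphi(w)Q(w),
$$
where, uniformly over the cells, $Q=O(J^{-3})$ and $Q^{(j)}=O(J^{-2-j})$ for $j\ge1$.

We now compute $\varphi Q$ at negligible cost. Put $\eta=J^{-1/2}$, and let $Q_j$ be the Taylor coefficients of $Q$ at zero. Solve the fixed Vandermonde system
$$
\sum_{l=0}^{12d}\alpha_l(-l)^j=Q_j\eta^{-j},\qquad0\le j\le12d .
$$
Its solution satisfies $\alpha_l=O(J^{-5/2})$, and
$$
Q(w)=\sum_{l=0}^{12d}\frac{\alpha_l}{1+l\eta w}+O(J^{-6d-1/2}).
$$
The remainder is $o(P^{-2})$ because $P\sim J^{3d}$.

Each term $|\alpha_l|\varphi(w)/(1+l\eta w)$ has the form (S13), with $A'=|\alpha_l|$ and $A=A'/(1+l\eta)$. Group these terms by $l$, by the sign of $\alpha_l$, and by the index of the cell modulo three. For one group, define a new pair $(v,c)$ by these endpoint values on its cells and by $v=c=0$ at all other nodes. On every other cell, $v\equiv0$ or $v\equiv c$, so $c\,\varphi(v/c)$ vanishes there.

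Thus, up to $o(P^{-2})$, the function $\varphi Q$ is a signed sum of $O(1)$ functions $c\,\varphi(v/c)$ with $c=O(J^{-5/2})$. Compute them by Step 1, with $\lceil J^{-1/(16d)}m_h\rceil$ in place of $m_h$ for $h\ge2$. The total error is $O(J^{-1/4}P^{-2})$, and the number of connections is $o(N_n)$. The function $g_J$, shifted to be positive, passes through one unit per layer.

*Step 3: dithering the last layer.* Run the main module through layer $2d-1$. The term still to be computed is
$$
\bar c\,\varphi(u)=\bar v-\bar cu^2,\qquad u=\bar v/\bar c,\qquad\bar c=c/(m_2\cdots m_{2d-1})^2,
$$
where the product is empty if $d=1$. Both $\bar v$ and $\bar c$ are affine in the outputs of that layer.

Compute $1+s_T/k\ge0$ in the first layer, using $k+1$ connections, and carry it to layer $2d-1$. Put
$$
\omega(x_1)=\frac{\max\bar c}{\bar c(x_1)}\log n,\qquad z=\frac{\omega s_T}m,\qquad\zeta=\frac{(\max\omega)\sqrt k\log n}m .
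$$
Then $\bar cz$ is a constant multiple of $s_T$. Since $\omega\asymp\log n$ and $k\asymp\rho$, (S12) gives $\zeta\to0$. On the set considered in the lemma, $|z|\le\zeta$.

We use the identity
$$
u^2=(u+z)^2-\zeta(u+z/\zeta)^2+\zeta u^2+\zeta(1-\zeta)(z/\zeta)^2.\tag{S14}
$$
The linear interpolant of $r\mapsto r^2$ on the grid $\mathbb Z/M$, minus $1/(6M^2)$, equals $r^2+M^{-2}B(Mr)$. On a bounded range of $r$, its product with $\bar c$ is a linear combination, with bounded coefficients, of $\bar c$ and the units $(\bar cr-j\bar c/M)_+$. For all four arguments $r$ on the right of (S14), $\bar cr$ is affine in the outputs of layer $2d-1$.

Use $M=m$ for the first square, which takes $(1+2\zeta)m+O(1)$ units. Use $M=\lceil\zeta^{1/3}m\rceil$ for the other three, which take $o(m)$ units. The last layer then computes
$$
\bar cu^2+\frac{\bar c}{m^2}\big\{B(mu+\omega s_T)+O(\zeta^{1/3})\big\}.
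$$
Combining this with Step 2 gives the stated expansion, with $\vartheta=mu$ and
$$
a=\frac{\bar c}{m^2}=(1+o(1))\frac{I^2(g'')^{1/5}}{2P^2}.
$$
Hence $E_xa^2/180=(1+o(1))I^5/(1440P^4)=(1+o(1))R_n$.

The main module has $(1+o(1))m_h$ units in layer $h$. By (S12), the whole network has $k+(1+o(1))N_n$ connections, and it fits within the widths of A.2.

It remains to check that the parameters are bounded. Those that express $v$, $c$ and $g_J$ through the first layer are bounded by the values and slopes of these functions, which are $O(1)$. The coefficients on the unit $1+s_T/k$ and the corresponding biases are $O(\sqrt k\max\bar c)=O(\rho^{1/2}J^{-2})=o(1)$. All other coefficients are bounded by Steps 1 and 3. ∎
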